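# U-Statistic Reduction Is Self-Smoothing: Sharp Edgeworth Error Rates and Risk Control of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced U-statistic averages its kernel over about $n^\alpha$ tuples of a sample of size $n$. Shao, Xia and Zhang approximated the distribution of its studentization, after adding artificial noise, with error $O(n^{-\alpha/2}\log^{1/2}n)$. We show that for $1<\alpha<2$ the reduction itself supplies the smoothing. For the same designs, and every non-degenerate, non-additive kernel with finite moments, an Edgeworth expansion holds with error $O(n^{1/2-\alpha})$. Neither added noise nor Cramér's condition is needed, and the order is exact whenever the kernel is integer-valued. If a little noise is allowed, the error can be made smaller than any given power of $n$, at every budget. Cornish–Fisher confidence intervals attain these rates with $O(n^\alpha)$ kernel evaluations.

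## 1 Introduction

### 1.1 Background: reduced U-statistics

Let $X_1,\dots,X_n$ be i.i.d., let $h$ be a symmetric kernel of degree $r\ge2$, and put $\mu=\mathbb E h(X_1,\dots,X_r)$. The complete U-statistic needs $\binom nr$ evaluations of $h$. Blom (1976) proposed to use only a *design* $J=(I_1,\dots,I_N)$ of $r$-subsets of $\{1,\dots,n\}$, with repetitions allowed. The *reduced*, or *incomplete*, U-statistic is
$$U_J=\frac1N\sum_{j=1}^N H_j,\qquad H_j=h(X_{I_j}),\qquad N\asymp n^\alpha .$$
Many common kernels are integer-valued, including those of Kendall's tau and of the sign test of symmetry. Discreteness is therefore a basic concern for any refined approximation to the law of $U_J$.

### 1.2 Risk control and the statistical-computational trade-off

Reduction increases the variance. It may also affect *risk control accuracy*, the gap between the actual and nominal level of a test or confidence interval. Janson (1984) found the limit laws of $U_J$, and Chen and Kato (2019) gave Gaussian approximation bounds.

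Shao, Xia and Zhang (2023), cited below as SXZ, obtained the first higher-order result. Their Theorem 2.1 concerns a studentization $T_J^\circ$ of a non-degenerate $U_J$ and an independent Gaussian smoother $\delta_J$. For $1<\alpha\le2$ it gives an expansion $G$ with
$$\|F_{T_J^\circ+\delta_J}-G\|_\infty=O(n^{-\alpha/2}\log^{1/2}n).\tag{1.1}$$
The same rate holds for their empirical expansion and their coverage error. They interpret it as a trade-off between accuracy and speed.

Later work includes Berry–Esseen bounds for Bernoulli designs (Leung, 2026) and deterministic designs (Miglioli and Awan, 2026), and moderate deviations for designs of bounded degree (Zhang, Liu and Zhang, 2027). These are normal approximations, with errors of order at best $n^{-1/2}$ in the non-degenerate case. Randomized exact intervals for a bounded mean (arXiv:2612.40567) can be applied to disjoint blocks of data, but they do not describe $U_J$ for a general design. To our knowledge, (1.1) is the best bound available for that problem.

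### 1.3 Our contributions

We improve the exponent in (1.1) and remove the smoother. For $1<\alpha<2$ the comparison is as follows, with $\eta>0$ and $K$ arbitrary.

| Result | Added noise | Distribution and coverage error |
|---|---|---|
| SXZ | yes | $n^{-\alpha/2}\log^{1/2}n$ |
| Here, any non-additive kernel | none | $n^{1/2-\alpha}$ |
| Here, smooth kernel and no repeated pairs | none | $n^{-(1+\alpha)/2+\eta}$ |
| Here, any kernel | yes | $n^{-K}$ |

The distributional bounds cover the statistic $T_J^\circ$ of SXZ, with a more accurate expansion than theirs. For integer-valued kernels the distributional rate $n^{1/2-\alpha}$ cannot be improved. The last row holds for every $\alpha\ge1$, so once noise is allowed, speed does not limit the order of accuracy.

The main step is Lemma A.3. It shows that the interactions between observations in a sparse design make the characteristic function negligible up to frequencies of order $n^{\alpha-1/2}$, which is the lattice scale.

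Several ingredients come from earlier work. Conditioning on most of the sample and expanding the remaining interactions goes back to Callaert, Janssen and Veraverbeke (1980) and Bickel, Götze and van Zwet (1986). Zhang and Xia (2022) found self-smoothing in network moments, where independent edge noise is responsible; there is no such noise here. Related Fourier estimates for edge counts in dense graphs appear in Kwan et al. (2023). We use the formal expansion of Bhattacharya and Ghosh (1978) and the iterated inversion of Hall (1983).

## 2 Reduction of non-degenerate U-statistics

### 2.1 Method and theory for general designs

Put $d=N/n$ and $\varepsilon=n^{-1/2}$. Let $a(E)$ count the tuples that contain $E$, and abbreviate $a_i=a(\{i\})$ and $a_{ii'}=a(\{i,i'\})$. The Hoeffding decomposition is
$$U_J-\mu=\frac1N\sum_{E\neq\emptyset}a(E)\,g_{|E|}(X_E),\qquad \xi_k^2=\operatorname{Var}(g_k).$$

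Throughout, $h$ and the law of $X_1$ are fixed, $h$ has finite moments of all orders, and $\xi_1>0$. The kernel is *non-additive* if $\xi_k>0$ for some $k\ge2$. An additive kernel needs no reduction, since its U-statistic is a sample mean. Constants $c,C>0$ do not depend on $n$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-K})$ for every $K$.

**Assumption 1.** The design is independent of the data, $\alpha\ge1$, and $a_i\le Cd$ for all $i$.

**Assumption 2.** We have $1<\alpha<2$, and $a_i\ge cd$ and $a_{ii'}\le C$ for all $i\ne i'$.

Assumption 1 is always in force, and probabilities are conditional on the design. For $1<\alpha<2$, the two design assumptions of SXZ imply ours. Define
$$\sigma_J^2=\operatorname{Var}(U_J),\qquad v=n\sigma_J^2,\qquad W=(U_J-\mu)/\sigma_J .$$
Then $r^2\xi_1^2\le v\le C$.

We consider two studentizations. Write $j\sim k$ if $I_j\cap I_k\ne\emptyset$. The first uses the standard variance estimator for locally dependent sums (see Zhang, 2024):
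$$T_J=\frac{U_J-\mu}{\hat\sigma_J},\qquad \hat\sigma_J^2=\frac1{N^2}\sum_{j\sim k}(H_j-U_J)(H_k-U_J).$$
It takes $O(N)$ time, because inclusion–exclusion gives
$$N^2\hat\sigma_J^2=\sum_{E\ne\emptyset}(-1)^{|E|-1}\Big\{\sum_{j:\,I_j\supseteq E}(H_j-U_J)\Big\}^2 .$$

The second is the statistic of SXZ,
$$T_J^\circ=\frac{U_J-\mu}{N^{-1}(\sum_ia_i^2)^{1/2}\,\tilde\xi_1}.$$
Here $\tilde\xi_1^2$ is the average over $i\le n$ and $b\le n^{\alpha-1}$, with indices modulo $n$, of
$$h(X_i,X_{i+b},\dots,X_{i+(r-1)b})\big\{h(X_i,X_{i-b},\dots,X_{i-(r-1)b})-h(X_{i+rb},\dots,X_{i+(2r-1)b})\big\}.$$
Any nonpositive variance estimate is replaced by $1$.

One definition covers both statistics and their Cornish–Fisher corrections. A *local average* is a sum $\bar Z=\sum_\ell w_\ell f_\ell(X_{E_\ell})$ with deterministic weights $w_\ell\ge0$, where $1\le|E_\ell|\le C$, $\|f_\ell\|_p\le C_p$ for every $p$, and
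$$\sum_{\ell:\,E_\ell\ni i}w_\ell\le \frac Cn\quad\text{for all } i.\tag{2.1}$$
Whenever Assumption 2 is used, we also require
$$\sum_{\ell:\,E_\ell\supseteq\{i,i'\}}w_\ell\le \frac C{nd}\quad\text{for all } i\ne i'.\tag{2.2}$$
Its standardization is $\sqrt n(\bar Z-\mathbb E\bar Z)$. The variable $W$ is an example.

Call a statistic $T$ *regular* if there are standardized local averages $\mathbf S=(W,S_1,\dots,S_q)$ and polynomials $P_1,P_2,\dots$, each with degree and coefficients bounded in $n$, such that for every $K$,
$$\mathbb P\Big(\Big|T-W-\sum_{k=1}^K\varepsilon^kP_k(\mathbf S)\Big|>\varepsilon^K\Big)=O(n^{-\infty}).\tag{2.3}$$

**Lemma 2.1.** *The statistic $T_J$ is regular. Under Assumption 2, so is $(\sigma_{J;1}/\sigma_J)T_J^\circ$, where $\sigma_{J;1}^2=N^{-2}\sum_ia_i^2\xi_1^2$.*

To define the expansion of a regular statistic, put
$$\lambda_k(z)=\varepsilon^{2-k}\operatorname{cum}_k(z\cdot\mathbf S)/k!,$$
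where $\operatorname{cum}_k$ is the $k$th cumulant. This is a homogeneous polynomial with bounded coefficients (Lemma A.1). Define polynomials $\chi_k$ by the following identity of formal power series in $x$:
$$\exp\Big\{y\sum_{k\ge1}x^kP_k(\partial_z)\Big\}\exp\Big\{\sum_{k\ge2}x^{k-2}\lambda_k(z)\Big\}\Big|_{z=(y,0,\dots,0)}=e^{y^2/2}\Big\{1+\sum_{k\ge1}x^k\chi_k(y)\Big\}.\tag{2.4}$$
They have bounded coefficients, and $\chi_k(0)=0$.

Let $\delta_J\sim N(0,\tau^2)$ be independent of the data, with $0\le\tau\le1$, and put $\omega=(1+\tau^2)^{1/2}$. The case $\tau=0$ means that no noise is added. The Edgeworth expansion is
$$G_K(u)=\Big\{1+\sum_{k=1}^{K-1}\varepsilon^k\chi_k(-\partial_u)\Big\}\Phi(u/\omega).$$

**Theorem 2.1.** *Let $T$ be regular, and fix an integer $K\ge1$ and $\eta>0$. Then*
$$\|F_{T+\delta_J}-G_K\|_\infty=O(n^{-K/2}+e_n)$$
*in each of the following cases.*

*(a) Assumption 2 holds, $h$ is non-additive and $\tau=0$. Here $e_n=n^{1/2-\alpha}$.*

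*(b) In addition to (a), all $a_{ii'}\le1$, and for a set of pairs $(x,x')$ of positive probability, the variable*
$$h(x,X_2,\dots,X_r)-h(x',X_2,\dots,X_r)$$
*satisfies Cramér's condition. Here $e_n=n^{-(1+\alpha)/2+\eta}$.*

*(c) Either $\tau\ge n^{-1/2+\eta}$; or Assumption 2 holds, $h$ is non-additive and $\tau\ge n^{1/2-\alpha}\log n$. Here $e_n=0$.*

Cramér's condition means that the modulus of the characteristic function has upper limit less than one at infinity. In (a) and (b), $K=3$ already gives the error $O(e_n)$. In (a), $K=2$ suffices when $\alpha\le3/2$.

**Proposition 2.1.** *Let $h$ be integer-valued. Let $G^{(n)}$ be any functions with derivative at least $c$ on $[-c,c]$. Then, for large $n$,*
$$\|F_{T_J}-G^{(n)}\|_\infty\ge c'n^{1/2-\alpha}.$$
*Under Assumption 2 the same holds for $T_J^\circ$.*

Every Edgeworth expansion satisfies this derivative condition. Hence $n^{1/2-\alpha}$ is the exact order in (a) for every integer-valued kernel and design covered there, even if $g_1(X_1)$ has a density.

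**Remark 2.1.** Neither non-additivity nor $\alpha<2$ can be dropped from (a). Take Bernoulli$(1/2)$ data. If $h=x_1+\dots+x_r$ and all $a_i$ are equal, the values of $U_J$ are spaced by $r/n$. The values near $\mu$ also have spacing of order $1/n$ for the *complete* U-statistic with the non-additive kernel $x_1x_2$. In both examples, the proof of Proposition 2.1 gives an error of at least $cn^{-1/2}$. Reduction can therefore make the distribution approximation more accurate.

We next turn to inference. A *kernel moment* is a number $\mathfrak m=\mathbb E\prod_{l=1}^k h(X_{E_l})$, where $E_1,\dots,E_k$ are fixed $r$-sets of positive integers. Estimate it by
$$\tilde{\mathfrak m}=\frac1{nM}\sum_{i=1}^n\sum_{b=1}^M\prod_{l=1}^kh(X_{i+bE_l}),\tag{2.5}$$
with indices modulo $n$. Take $M=\lceil d\rceil$ under Assumption 2, and $M=1$ otherwise.

Fix $z\in\mathbb R$ and put $T^{(1)}=T_J$. Given $T^{(k)}$, let $\chi_k$ be its $k$th polynomial in (2.4), and define
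$$\Psi_k=\frac{\omega}{\phi(z)}\,\chi_k(-\partial_u)\Phi(u/\omega)\Big|_{u=\omega z},\qquad T^{(k+1)}=T^{(k)}+\varepsilon^k\tilde\Psi_k.\tag{2.6}$$
As shown in the proof, $\Psi_k$ is a known function of finitely many kernel moments, and $\tilde\Psi_k$ denotes its plug-in estimate from (2.5). The Cornish–Fisher quantile is
$$\tilde q_K(z)=\omega z-\sum_{k=1}^{K-1}\varepsilon^k\tilde\Psi_k .$$

**Theorem 2.2.** *In each case of Theorem 2.1,*
$$\mathbb P\{T_J+\delta_J\le\tilde q_K(z)\}=\Phi(z)+O(n^{-K/2}+e_n).$$
*Consequently, for $0<\beta<1$ and $z=\Phi^{-1}(1-\beta/2)$, the interval*
$$\Big[U_J-\hat\sigma_J\{\tilde q_K(z)-\delta_J\},\ \ U_J-\hat\sigma_J\{\tilde q_K(-z)-\delta_J\}\Big]$$
*covers $\mu$ with probability $1-\beta+O(n^{-K/2}+e_n)$. It uses $O(N)$ kernel evaluations and has length $2z\omega\sigma_J\{1+O_p(n^{-1/2})\}$.*

The associated one- and two-sided tests have the same accuracy.

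A single explicit correction term already improves on (1.1). Define
$$A_1=\frac{\sum_ia_i^3}{(N\sigma_J)^3}\,\mathbb E[g_1^3(X_1)],\qquad A_2=\frac{2\sum_{i<i'}a_ia_{i'}a_{ii'}}{(N\sigma_J)^3}\,\mathbb E[g_1(X_1)g_1(X_2)g_2(X_1,X_2)],$$
$$\Gamma(u)=\frac{2u^2+1}6A_1+\frac{u^2+1}2A_2 .$$

Call three $r$-sets a *star* if they share one point and are otherwise disjoint. Call them a *path* if two are disjoint and each meets the third in one point. Estimate the expectations in $A_1$ and $A_2$ by (2.5), using a star and a path respectively, with $h-U_J$ in place of $h$. Replace $\sigma_J$ by $\hat\sigma_J$, and call the result $\tilde\Gamma$. The whole computation takes $O(N)$ time.

**Corollary 2.1.** *Under the conditions of Theorem 2.1(a),*
$$\|F_{T_J}-\Phi-\phi\Gamma\|_\infty=O(n^{-1}+n^{1/2-\alpha}),$$
$$\mathbb P\{T_J\le z-\tilde\Gamma(z)\}=\Phi(z)+O(n^{-1}+n^{1/2-\alpha}).$$
*For every $\eta>0$, with probability $1-O(n^{-\infty})$,*
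$$\|F_{T_J}-\Phi-\phi\tilde\Gamma\|_\infty\le Cn^{1/2-\alpha}+n^{-1+\eta}.$$

### 2.2 Applications: deterministic and randomized designs

The cyclic design in Section 2.2.1 of SXZ has equal $a_i$ and $a_{ii'}\le1$ (their Lemma 2.2). It therefore meets all the design conditions above. The coefficients become
$$A_1=\frac{r^3\,\mathbb E[g_1^3]}{n^2\sigma_J^3},\qquad A_2=\frac{r^3(r-1)\,\mathbb E[g_1g_1g_2]}{n^2\sigma_J^3}.$$
Thus $\Gamma$ has the classical form for complete U-statistics (Helmers, 1991), with $\sigma_J$ as the scale. Unlike the expansion of SXZ, it needs no additional terms as $\alpha$ approaches $1$.

By Lemma 2.3 of SXZ, their four random designs satisfy Assumptions 1 and 2, for $1<\alpha<2$, outside an event of any prescribed polynomially small probability. Cases (a) and (c), and the corresponding inference results, then hold conditionally on the design. In case (a) no further randomization is used.

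## 3 Discussion

For integer-valued kernels, the trade-off in the approximation of the studentized statistic has exponent $\alpha-1/2$, and its cause is the lattice on which $U_J$ lies. Noise only slightly larger than the standardized lattice spacing removes it. We do not claim that the rate in Theorem 2.1(b) is optimal.

The results are asymptotic, with constants depending on the kernel and the distribution. The quantiles (2.6) also involve counts of intersection patterns in the design. These counts do not depend on the data and can be tabulated once, but we claim $O(N)$ total running time only for Corollary 2.1. Degenerate kernels and network moments are not treated here.

## Appendix: Proofs

### A.1 Preliminaries

We use three known inequalities.

**(I)** If $p\ge2$ and $\mathbb E(Y\mid X)=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ (Rio, 2009). Consequently, a Hoeffding decomposition satisfies
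$$\Big\|\sum_EF_E\Big\|_p^2\le\sum_E(p-1)^{|E|}\|F_E\|_p^2.\tag{A.1}$$
To deduce this by induction on $n$, separate the terms containing $X_n$ and apply Rio's inequality. Then apply the induction hypothesis conditionally on $X_n$, followed by Minkowski's inequality in $L^{p/2}$.

**(II)** If $k$ variables bounded by $B$ have a dependency graph, their joint cumulant is at most $2^{k-1}B^k$ times the number of spanning trees of that graph, in absolute value (Féray, Méliot and Nikeghbali, 2016, Chapter 9).

**(III)** Suppose that the $V_i\ge0$ are functions of independent variables, and each variable enters at most $\kappa$ of them, where $\kappa\geq1$. Then $\mathbb E\prod_iV_i\le\prod_i(\mathbb EV_i^\kappa)^{1/\kappa}$ (Finner, 1992).

**Lemma A.1.** *Let $S$ be a standardized local average. Then $\|S\|_p\le C_p$. Under (2.2), for any index set $\mathcal A$, its Hoeffding components satisfy*
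$$\Big\|\sum_{|E|\ge2,\ E\cap\mathcal A\ne\emptyset}S_E\Big\|_p^2\le C_p\frac{|\mathcal A|}{nd}.\tag{A.2}$$
*Joint cumulants of order $k\geq2$ of standardized local averages are $O(\varepsilon^{k-2})$.*

*Proof.* Put $w(E)=\sum_{\ell:E_\ell\supseteq E}w_\ell$. Then $\|S_E\|_p\le C_p\sqrt n\,w(E)$, and (2.1) gives $\sum_{E\ni i}w(E)\le C/n$. Also $w(E)\le C/n$ for nonempty $E$, and $w(E)\le C/(nd)$ for $|E|\ge2$ under (2.2). Both norm bounds now follow from (A.1).

A joint cumulant of $k$ summands vanishes unless the intersection graph of their index sets is connected. Fix a tree on $\{1,\dots,k\}$. Summing from its leaves and using (2.1), we get
$$\sum w_{\ell_1}\cdots w_{\ell_k}\le C^kn^{1-k},\tag{A.3}$$
where the sum is over $k$-tuples whose intersection graph contains that tree. For fixed $k$, the individual cumulants are bounded by Hölder's inequality. Multiplying by $n^{k/2}$ proves the last claim. ∎

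In particular, $|\mathbf S|\le n^\eta$ with probability $1-O(n^{-\infty})$ for every $\eta>0$. Taylor's formula on this event gives expansions of the type (2.3) for smooth functions of local averages.

**Proof of Lemma 2.1.** Put $Y_j=H_j-\mu$ and
$$\bar Z_1=\frac n{N^2}\sum_{j\sim k}Y_jY_k,\qquad \bar Z_2=\frac n{N^2}\sum_{j\sim k}Y_j .$$
Each summand has weight $1/(nd^2)$ and index set $I_j\cup I_k$. A given index lies in $O(d^2)$ of these sets, which proves (2.1).

Under Assumption 2, a given pair $i,i'$ lies in $O(d)$ of them. If one tuple contains both indices, it has $O(1)$ choices and the other tuple has $O(d)$. Otherwise the tuple containing $i$ has $O(d)$ choices. The other contains $i'$ and a point of the first, so it has $O(1)$ choices. This proves (2.2).

Let $S_1,S_2$ be the standardizations of $\bar Z_1,\bar Z_2$. Since $\mathbb E\bar Z_1=v$ and $\mathbb E\bar Z_2=0$,
$$n\hat\sigma_J^2=v+\varepsilon S_1-2\varepsilon^2\sqrt v\,WS_2+\varepsilon^2vW^2\,\frac{n\,\#\{(j,k):j\sim k\}}{N^2}.$$
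The last fraction is bounded. Expanding $T_J=W(n\hat\sigma_J^2/v)^{-1/2}$ proves regularity, with $P_1=-WS_1/(2v)$.

The summands of $\tilde\xi_1^2$, and those of (2.5), use arithmetic progressions of bounded length with step $O(d)=o(n)$ under Assumption 2. Each index lies in $O(d)$ such progressions, and each pair lies in $O(1)$. Hence these estimators are local averages. With $M=1$, (2.5) satisfies (2.1) as well. Finally, $\mathbb E\tilde\xi_1^2=\xi_1^2$ and $(\sigma_{J;1}/\sigma_J)T_J^\circ=W(\tilde\xi_1^2/\xi_1^2)^{-1/2}$, which we expand in the same way. ∎

In the next three subsections, write
$$T^*=W+\Delta(\mathbf S),\qquad \Delta=\sum_{k=1}^K\varepsilon^kP_k .$$

### A.2 Low frequencies

**Lemma A.2.** *For $0<\rho<1/2$, uniformly over $|t|\le n^{1/2-\rho}$,*
$$\mathbb Ee^{\mathrm itT^*}=e^{-t^2/2}\Big\{1+\sum_{k=1}^{K-1}\varepsilon^k\chi_k(\mathrm it)\Big\}+O(\varepsilon^K).$$
*Condition (2.2) is not needed.*

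*Proof.* Define polynomials $\pi_k$ by
$$\exp\Big\{\sum_{k\ge3}x^{k-2}\lambda_k(z)\Big\}=\sum_{k\ge0}x^k\pi_k(z).$$
We first show that, for each fixed multi-index $\nu$ and integer $L$,
$$\mathbb E[\mathbf S^\nu e^{\mathrm itW}]=\partial^\nu\Big\{e^{\lambda_2}\sum_{k<L}\varepsilon^k\pi_k\Big\}(\mathrm it,0,\dots,0)+O(n^{-\rho L/8}).\tag{A.4}$$

Truncate every summand $f_\ell$ at $n^{\rho/4}$ and recenter. This changes $\mathbf S$ by $O(n^{-\infty})$ in every $L^p$, and so changes both sides of (A.4) by $O(n^{-\infty})$. We may therefore work with the truncated variables.

There are $k^{k-2}$ trees on $k$ labelled vertices, and $k^{k-2}/k!\le e^k$. Thus (II) and (A.3) give, for complex $z$,
$$\varepsilon^{k-2}|\lambda_k(z)|\le n\,(Cn^{\rho/4}\varepsilon|z|)^k .$$
For $|z|\le2n^{1/2-\rho}$ and complex $|\zeta|\le n^{\rho/8}$, summing this geometric bound yields
$$\sum_{k\ge3}|\zeta\varepsilon|^{k-2}|\lambda_k(z)|\le Cn^{-\rho/8}|z|^2 .$$
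The cumulant series therefore converges in this ball of $z$. By analytic continuation, its exponential equals $\mathbb Ee^{z\cdot\mathbf S}$ there. Cauchy's estimate in $\zeta$, for the Taylor remainder at $\zeta=1$, gives
$$\Big|\mathbb Ee^{z\cdot\mathbf S}-e^{\lambda_2(z)}\sum_{k<L}\varepsilon^k\pi_k(z)\Big|\le2n^{-\rho L/8}\exp\{\operatorname{Re}\lambda_2(z)+Cn^{-\rho/8}|z|^2\}.$$
On the unit polydisc about $(\mathrm it,0,\dots,0)$ we have $\operatorname{Re}\lambda_2(z)\le C-t^2/3$, so the exponential is bounded. Cauchy's formula in $z$ proves (A.4).

Now expand $e^{\mathrm it\Delta}$ to $L$ terms. The expected remainder is $O((|t|\varepsilon)^L)=O(n^{-\rho L})$. Apply (A.4) to the resulting monomials, whose coefficients are bounded because $|t|\varepsilon\le1$, and take $L\ge4K/\rho$.

The terms of order $\varepsilon^k$ with $k<K$ are exactly those in (2.4). Each of the finitely many other terms is at most $C\varepsilon^K(1+|t|)^Ce^{-t^2/2}$. ∎

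### A.3 High frequencies: smoothing by reduction

**Lemma A.3.** *Let Assumption 2 hold, let $h$ be non-additive, and fix $0<\rho\le(2-\alpha)/9$. There is $\theta_0>0$ such that, with $t_n=\theta_0N\sigma_J\asymp n^{\alpha-1/2}$,*
$$\sup\big|\mathbb Ee^{\mathrm i(tW+y\cdot\mathbf S)}\big|=O(n^{-\infty}),$$
*where the supremum is over $n^{1/2-\rho}\le|t|\le t_n$ and $|y|\le n^{2\rho}\varepsilon|t|$. Under the conditions of Theorem 2.1(b), one may take $t_n=n^{1-4\rho}\sqrt d$.*

*Proof.* Put
$$\theta=\frac t{N\sigma_J},\qquad\gamma=\min(\theta^2d,1),\qquad m=\frac{n^\rho}\gamma .$$
Thus $tW=\theta\sum_j(H_j-\mu)$. Since $N\sigma_J\asymp d\sqrt n$ and $d/n\le Cn^{-9\rho}$, both choices of $t_n$ give
$$cn^{-\rho}/d\le|\theta|\le Cn^{-4\rho}\sqrt{n/d},\qquad |y|\le Cn^{2\rho}|\theta|d .\tag{A.5}$$
It follows that
$$n^\rho\le m\le Cn^{3\rho}d=o(n),\qquad|\theta|m\le Cn^{2\rho}(1+|\theta|),\qquad\theta^2m\le n^\rho(1+\theta^2).\tag{A.6}$$

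*Step 1: a set of weakly interacting observations.* There is a deterministic set $\mathcal A\subseteq\{1,\dots,n\}$ such that:

1. $m/2\le|\mathcal A|\le2m$;
2. for every index $i'$, $\sum_{i\in\mathcal A\setminus\{i'\}}a_{ii'}\le\kappa:=C(md/n+\log n)$;
3. at most $Cm^2d/n$ tuples contain two or more points of $\mathcal A$.

To see this, select each index independently with probability $m/n$. The first two properties hold with probability tending to one, by Chernoff's inequality, $a_{ii'}\le C$ and a union bound. The third holds with probability at least $1/2$ by Markov's inequality.

Group the Hoeffding components as
$$tW+y\cdot\mathbf S=F_0+\sum_{i\in\mathcal A}f_i+R .$$
Here $F_0$ contains all components that avoid $\mathcal A$. The term $f_i$ contains the components of $tW$ with $E\cap\mathcal A=\{i\}$, together with the component of $y\cdot\mathbf S$ indexed by $\{i\}$.

The remainder $R$ has two parts. One consists of the components of $tW$ with $|E\cap\mathcal A|\ge2$. The other consists of the components of $y\cdot\mathbf S$ with $|E|\ge2$ that meet $\mathcal A$. Property 3, (A.1), (A.2), (A.5) and (A.6) give
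$$\|R\|_p^2\le C_p\Big(\frac{\theta^2m^2d}n+\frac{|y|^2m}{nd}\Big)\le C_p(1+\theta^2)\,n^{5\rho}\frac dn\le C_pn^{-3\rho}.\tag{A.7}$$

*Step 2: each selected observation contributes some decay.* For $i\in\mathcal A$, put $\varphi_i=\mathbb E(e^{\mathrm if_i}\mid X_{\mathcal A^c})$. We claim that
$$\mathbb P(1-|\varphi_i|^2\ge c\gamma)\ge c.\tag{A.8}$$

Let $Z$ be the difference between the values of $f_i$ at $X_i=x$ and at $X_i=x'$. Then
$$Z=z_0(x,x')+\theta\sum_{\emptyset\ne E\subseteq\mathcal A^c}a(E\cup\{i\})\,D_{|E|}(X_E),\qquad D_k=g_{k+1}(x,\cdot)-g_{k+1}(x',\cdot).$$
For fixed $(x,x')$, this is a Hoeffding decomposition. The constant $z_0$ may be arbitrary; it includes the entire contribution of $y\cdot\mathbf S$.

Choose $k_0\ge2$ with $\xi_{k_0}>0$. The average of $\|D_{k_0-1}\|_2^2$ over independent $x,x'$ is $2\xi_{k_0}^2$. Hence there is a fixed set of pairs $(x,x')$, of positive probability, on which
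$$\|D_{k_0-1}\|_2\ge c,\qquad\max_k\|D_k\|_4\le C .$$
Fix such a pair.

By property 2 and $\kappa=o(d)$, at least $cd$ tuples meet $\mathcal A$ exactly in $i$. For a small constant $c_1$, set $\theta_0=\sqrt{c_1}$, and first suppose that $|\theta|\le\theta_0$. Choose
$$b=\lfloor c_1\min(d,\theta^{-2})\rfloor\ge1$$
of these tuples, and let $\mathcal B$ be their union with $i$ removed. Then $c_1\gamma/2\le\theta^2b\le c_1\gamma$.

Resample $X_{\mathcal B}$ to obtain a copy $Z'$ of $Z$. Only the components meeting $\mathcal B$ change. There are $O(b)$ of them, with bounded multiplicities, because $a_{ii'}\le C$. Those of order $k_0-1$ have total multiplicity at least $b$. Orthogonality and (A.1) therefore give
$$\mathbb E(Z-Z')^2\ge c\,\theta^2b,\qquad\|Z-Z'\|_4^2\le C\theta^2b,$$
with constants independent of $c_1$.

By the Paley–Zygmund inequality, $|Z-Z'|\ge c|\theta|\sqrt b$ with probability at least some $c_2>0$, also independent of $c_1$. Choose $c_1$ so small that Markov's inequality gives $\mathbb P(|Z-Z'|>1)\le c_2/2$. Then, with probability at least $c_2/2$,
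$$c\sqrt\gamma\le|Z-Z'|\le1 .$$
On this event, at least one of $Z,Z'$ is at distance at least $c\sqrt\gamma/2$ from $2\pi\mathbb Z$. The two variables have the same law, so
$$\mathbb P(1-\cos Z\ge c\gamma)\ge c.\tag{A.9}$$

Now suppose that $|\theta|>\theta_0$ in case (b), so that $\gamma=1$ for large $n$. Cramér's condition gives a fixed set of pairs $(x,x')$, of positive probability, on which
$$\sup_{|\theta|\ge\theta_0}\big|\mathbb Ee^{\mathrm i\theta\{h(x,X_2,\dots,X_r)-h(x',X_2,\dots,X_r)\}}\big|\le1-c .$$
Take one tuple $I$ with $I\cap\mathcal A=\{i\}$. Since $a_{ii'}\le1$, the variables $X_{I\setminus\{i\}}$ enter $Z$ only through the additive term $\theta\{h(x,X_{I\setminus\{i\}})-h(x',X_{I\setminus\{i\}})\}$. Thus $|\mathbb Ee^{\mathrm iZ}|\le1-c$, which again implies (A.9).

Finally, $1-|\varphi_i|^2$ is the average of $1-\cos Z$ over independent $x,x'$. By (A.9), the event $\{1-\cos Z\ge c\gamma\}$ has joint probability at least some $c_3>0$. With probability at least $c_3/2$, its conditional probability given $X_{\mathcal A^c}$ is at least $c_3/2$. This proves (A.8).

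*Step 3: multiplying the contributions.* The function $\varphi_i$ depends only on those $X_{i'}$ with $i'\notin\mathcal A$ and $a_{ii'}>0$. By property 2, each such variable enters at most $\kappa$ of these functions. From (A.8),
$$\mathbb E|\varphi_i|^{2\kappa}\le1-c\min(\kappa\gamma,1).$$
For every $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge m/4$, inequality (III) now gives
$$\mathbb E\prod_{i\in\mathcal A'}|\varphi_i|^2\le\exp\{-c\min(m\gamma,\ m/\kappa)\}\le\exp(-cn^\rho/\log n).\tag{A.10}$$
The last step uses $m\gamma=n^\rho$ and $m/\kappa\ge c\min(n/d,\ m/\log n)$.

*Step 4: restoring the interactions.* Expand $e^{\mathrm iR}$ to a fixed number $L$ of terms. By (A.7), the expected remainder is $O(n^{-\rho L})$. The retained terms form a sum of polynomially many products $\Pi$ of Hoeffding components. Each product involves a bounded number of observations and has polynomially bounded $L^2$ norm.

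Given $\Pi$, let $\mathcal A'$ consist of the indices of $\mathcal A$ that it does not involve. Condition on all observations outside $\mathcal A'$ and apply Cauchy–Schwarz:
$$\Big|\mathbb E\Big[\Pi\,e^{\mathrm iF_0+\mathrm i\sum_if_i}\Big]\Big|\le\|\Pi\|_2\Big(\mathbb E\prod_{i\in\mathcal A'}|\varphi_i|^2\Big)^{1/2}.$$
By (A.10), the sum of these terms is $O(n^{-\infty})$. Since $L$ is arbitrary, the lemma follows. ∎

### A.4 Proof of Theorem 2.1

We first deduce from Lemma A.3 that
$$\sup_{n^{1/2-\rho}\le|t|\le t_n}|\mathbb Ee^{\mathrm itT^*}|=O(n^{-\infty}).\tag{A.11}$$
Let $\psi$ be a smooth, compactly supported function on $\mathbb R^{q+1}$ that equals one on the unit ball. Put
$$B_t(s)=e^{\mathrm it\Delta(s)}\psi(n^{-\rho'}s),$$
where $\rho'>0$ satisfies $\rho'\deg\Delta\le\rho$. By Lemma A.1,
$$\mathbb Ee^{\mathrm itT^*}=\mathbb E[e^{\mathrm itW}B_t(\mathbf S)]+O(n^{-\infty}).$$

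Put $\Lambda=n^\rho\varepsilon|t|\ge1$. On the support of $B_t$, every derivative of $t\Delta$ is $O(\Lambda)$, and so $|\partial^\nu B_t|\le C_\nu\Lambda^{|\nu|}$. Integration by parts shows that $B_t(s)=\int\hat B_t(y)e^{\mathrm iy\cdot s}\,dy$, where
$$|\hat B_t(y)|\le C_L\,n^{(q+1)\rho'}(1+|y|/\Lambda)^{-L}\quad\text{for every }L .$$
The integral of $|\hat B_t|$ is therefore polynomially bounded, and its part over $|y|>n^\rho\Lambda$ is $O(n^{-\infty})$. Lemma A.3 applies to all remaining $y$. This proves (A.11).

Let $D(t)$ be the difference between the Fourier–Stieltjes transforms of $F_{T^*+\delta_J}$ and $G_K$. Since $G_K'$ is bounded, Esseen's inequality (Feller, 1971, XVI.3) gives, for any $t_*>0$,
$$\|F_{T^*+\delta_J}-G_K\|_\infty\le C\int_{-t_*}^{t_*}\frac{|D(t)|}{|t|}\,dt+\frac C{t_*}.$$
We have $|D(t)|\le C|t|$. Together with Lemma A.2, this bounds the contribution of $|t|\le n^{1/2-\rho}$ by $O(\varepsilon^K\log n)$. Outside that range, the transform of $G_K$ is $O(n^{-\infty})$.

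In cases (a) and (b), take $t_*=t_n$ and use (A.11). In (a), $1/t_n\asymp n^{1/2-\alpha}$. In (b), $1/t_n\asymp n^{-(1+\alpha)/2+4\rho}$, and we choose $4\rho\le\eta$.

In case (c), take $t_*=n^{K+2}$ and note that $|D(t)|\le Ce^{-\tau^2t^2/2}$. Under the first alternative, this is $O(n^{-\infty})$ beyond $n^{1/2-\rho}$ when $\rho<\eta$. Under the second, (A.11) covers the range up to $t_n$, and the Gaussian factor is at most $e^{-c\log^2n}$ beyond it.

The error is thus $O(\varepsilon^K\log n+e_n)$ in every case. By (2.3) and the bound on $G_K'$, the same is true with $T$ in place of $T^*$. Apply this conclusion with $K+1$, and use $\|G_{K+1}-G_K\|_\infty=O(\varepsilon^K)$ to remove the logarithm. ∎

### A.5 Proof of Proposition 2.1

One of the open intervals $(\mu,\mu+1/(2N))$ and $(\mu-1/(2N),\mu)$ contains no multiple of $1/N$, and hence no value of $U_J$. Suppose it is the first; the other case is symmetric.

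With probability $1-O(n^{-\infty})$, the denominator of either studentization is at most $2\sigma_J$. The studentized statistic therefore falls in $(0,1/(4N\sigma_J))$ with probability $O(n^{-\infty})$. The increment of $G^{(n)}$ over this interval is at least $c/(4N\sigma_J)\asymp n^{1/2-\alpha}$. The Kolmogorov distance is at least half the discrepancy. ∎

### A.6 Proof of Theorem 2.2

Let $\mathcal R$ be the class of polynomials in finitely many kernel moments and in $v^{-1/2}$, with bounded degrees and known bounded coefficients. The coefficients may depend on the design, $n$, $\tau$ and $z$. The variance $v$ is itself such a polynomial in kernel moments, as is seen by grouping the pairs $j\sim k$ according to $|I_j\cap I_k|$. Thus $\mathcal R$ is closed under sums, products and differentiation with respect to a kernel moment.

Consider the local averages in Lemma 2.1 and (2.5). A joint cumulant of their summands is a polynomial in kernel moments, apart from the factors $v^{-1/2}$ in $W$. This polynomial is determined by the intersection pattern of the tuples involved. At each order there are finitely many connected patterns, and (A.3) bounds their total weights. Hence the coefficients of every $\lambda_k$ belong to $\mathcal R$.

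We prove two statements by induction on $k$:

- $T^{(k)}$ is regular, and the coefficients of its polynomials $P_l$ belong to $\mathcal R$.
- Its Edgeworth terms of orders $1,\dots,k-1$ vanish at $u=\omega z$.

For $k=1$ this follows from the proof of Lemma 2.1. Suppose it holds for $k$. Then (2.4) shows that $\Psi_k\in\mathcal R$. Append to $\mathbf S$ the standardized estimators (2.5) needed for $\tilde\Psi_k$. Taylor's formula expands $\tilde\Psi_k$ in powers of $\varepsilon$, with leading term $\Psi_k$ and with coefficients in $\mathcal R$. This proves the first statement for $T^{(k+1)}$.

Passing to $T^{(k+1)}$ leaves $P_1,\dots,P_{k-1}$ unchanged and adds the constant $\Psi_k$ to $P_k$. By (2.4), it leaves $\chi_1,\dots,\chi_{k-1}$ unchanged and adds $\Psi_ky$ to $\chi_k(y)$. The $k$th Edgeworth term at $\omega z$ therefore changes by $-\varepsilon^k\Psi_k\phi(z)/\omega$, which cancels it by (2.6). This completes the induction.

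Apply Theorem 2.1 to $T^{(K)}$ at $u=\omega z$ to obtain the first assertion. It also holds with a strict inequality, because $G_K$ is continuous. For $z>0$ we have $\tilde q_K(-z)<\tilde q_K(z)$ with probability $1-O(n^{-\infty})$, and subtraction gives the coverage statement.

The length formula follows from $\hat\sigma_J/\sigma_J=1+O_p(\varepsilon)$ and $\tilde\Psi_k=O_p(1)$. Only a bounded number of estimators (2.5) are used, and each needs $O(N)$ kernel evaluations. ∎

### A.7 Proof of Corollary 2.1

Substituting $P_1=-WS_1/(2v)$ into (2.4) gives
$$\varepsilon\chi_1(y)=\frac{\mathbb EW^3}6y^3-\frac{c_J}2(y+y^3),\qquad c_J=\frac{\operatorname{Cov}(W,\bar Z_1)}v .$$
Consequently,
$$G_2(u)=\Phi(u)+\phi(u)\Big\{\frac{c_J}2u^2-\frac{\mathbb EW^3}6(u^2-1)\Big\}.\tag{A.12}$$
Both $\mathbb EW^3$ and $c_J$ equal $(N\sigma_J)^{-3}$ times a sum of terms $\mathbb E[Y_jY_kY_l]$. The first sum runs over all ordered triples, and the second over those with $j\sim k$. Disconnected triples contribute zero. A star contributes $\mathbb E[g_1^3]$, and a path contributes $\mathbb E[g_1g_1g_2]$.

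Any other connected triple either has two tuples sharing at least two points, or is a triangle with three distinct intersection points. Since $a_{ii'}\le C$, there are $O(Nd)$ triples of these kinds. It follows that the number of stars is $\sum_ia_i^3+O(Nd)$. Likewise, the number of paths with a specified middle position is $2\sum_{i<i'}a_ia_{i'}a_{ii'}+O(Nd)$.

Two of the three middle positions are compatible with $j\sim k$. As $Nd/(N\sigma_J)^3\asymp n^{1/2-\alpha}$, we obtain
$$\mathbb EW^3=A_1+3A_2+O(n^{1/2-\alpha}),\qquad c_J=A_1+2A_2+O(n^{1/2-\alpha}).$$
Thus (A.12) equals $\Phi+\phi\Gamma+O(n^{1/2-\alpha})$ uniformly. Theorem 2.1(a) with $K=2$ proves the first assertion.

The estimates of $A_1/\varepsilon$ and $A_2/\varepsilon$ are smooth functions of local averages. Their errors are at most $n^{-1/2+\eta/2}$ with probability $1-O(n^{-\infty})$, which proves the last assertion.

Finally, $T_J+\tilde\Gamma(z)$ is regular, and its polynomial $P_1$ is that of $T_J$ plus $\Gamma(z)/\varepsilon$. Its expansion $G_2$ at $z$ is therefore $\Phi(z)+O(n^{1/2-\alpha})$. Another application of Theorem 2.1(a) proves the second assertion. ∎
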